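# THE MEMORIES FOR WHICH STRONGLY MONOTONE CONTINUOUS COMPLEMENTARITY PROBLEMS HAVE BOUNDED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Continuous complementarity problems are considered whose mapping is the sum of a monotone instantaneous term and a term with memory. The latter is strongly monotone in the mean and satisfies a Lipschitz condition governed by a symmetric Markov kernel $P$. A growth rate $\lambda(P)$ is defined, and all such problems are shown to have bounded solutions if and only if $\lambda(P)=1$. The same condition characterizes Wiener's lemma for linear operators dominated by a multiple of $I+P$. For periodic problems with an arbitrary symmetric distribution of lags, it is reduced to a statement about convolution powers. An exact condition for duality in bounded functions follows for strongly concave programs with penalized linear constraints.

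## 1. Introduction.

Karamardian (1969) proved that the system

$$x\ge 0,\qquad f(x)\ge 0,\qquad xf(x)=0 \tag{1.1}$$

has exactly one solution when $f:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone. Bodo and Hanson (1974) posed the corresponding problem for bounded measurable functions on $[0,T]$. They hoped to obtain optimal solutions and bounded multipliers together for the programs of Levinson (1966) and Farr and Hanson (1974), whose constraints at one time involve decisions at other times. However, they require monotonicity at each instant, and this excludes all dependence on other times (Lemma 2.1).

Strong monotonicity after integration over time does allow memory, and it readily gives a square integrable solution. The question is whether that solution is bounded. Suppose that, apart from a monotone instantaneous term,

$$|f(x,t)-f(y,t)|\le L\Big(|x(t)-y(t)|+\int|x(s)-y(s)|\,P(t,ds)\Big), \tag{1.2}$$

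where $P$ is a symmetric Markov kernel. Integral terms, variable delays and singular distributions of lags can be described in this way. Put

$$Uv(t)=\int\max\{v(t),v(s)\}\,P(t,ds), \tag{1.3}$$

and let $\lambda(P)$ be the exponential growth rate of the iterates of $U$ in $L^1$. We prove two main results.

**A.** Every problem of the form (1.2) that is strongly monotone in the mean, in the sense of Definition 2.3, has a bounded solution if and only if $\lambda(P)=1$. This is also equivalent to Wiener's lemma for $P$: every linear operator satisfying (1.2) that is invertible on $L^2$ is invertible on $L^\infty$ (Theorem 3.7).

**B.** Let $P$ be convolution modulo $T$ with a symmetric probability measure $\mu$. Then $\lambda(P)>1$ if and only if $\mu$ has a nonzero restriction $\sigma$ such that $\delta_y*\sigma^m$ and $\sigma^l$ are mutually singular for all $m,l\ge0$ and $\sigma$-almost all $y$ (Theorem 4.5).

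Thus Karamardian's theorem survives constant delays and integrable convolution kernels. It fails for the delay $t\mapsto t/2$ and for periodic lags with the Cantor distribution. It holds for certain lag distributions that have no atoms and only singular convolution powers.

The closest earlier work concerns Wiener's lemma. Kurbatov (2001) proved it for operators dominated by convolution with an integrable function on an abelian group. Fendler, Gröchenig and Leinert (2008) treated amenable, rigidly symmetric discrete groups. Subexponential volume growth is a classical sufficient condition for spectral invariance (Hulanicki 1972, Sturm 1993), while Wiener and Pitt (1938) showed that singular measures can destroy it. Sun (2014) solved strongly monotone equations in $\ell^\infty$ when the gradient lies in a suitable inverse-closed algebra. Shin, Anitescu and Zavala (2022) gave related estimates for nonlinear programs on graphs. Recently Omland (2026) characterized the discrete groups with symmetric group algebra, and these groups are rigidly symmetric (arXiv:2612.19675).

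These results give sufficient conditions or counterexamples, or decide whether all summable kernels on a discrete group behave well. Result A decides the matter for each kernel separately, with no group, metric or density assumed. Result B does so for all symmetric measures on the circle, including singular ones.

Several tools are borrowed. Conjugation by a slowly varying weight goes back to Combes and Thomas (1973). Constructing weights by iteration and by duality follows Rubio de Francia (1984). Interpolation of spectral radii was used for a related purpose by Samei and Wiersma (2020). Section 4 uses a covering argument from the theory of measure algebras of Taylor (1973).

Section 2 defines the problem and solves it in $L^2$. Section 3 proves A, Section 4 proves B and gives examples, and Section 5 treats programming.

Functions that agree almost everywhere are identified. We write $L^p_n$ for $L^p([0,T];\mathbb R^n)$, $xy$ for the scalar product, and $|\cdot|$ for the Euclidean norm or for Lebesgue measure. An integral with no indicated measure is a Lebesgue integral.

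## 2. The Continuous Complementarity Problem.

Given $f:L^\infty_n\to L^\infty_n$, with values written $f(x,t)$, we seek $x\in L^\infty_n$ such that

$$x(\cdot)\ge0,\qquad f(x,\cdot)\ge0,\qquad x(\cdot)f(x,\cdot)=0. \tag{2.1}$$

We first explain why monotonicity at each instant must be given up.

**LEMMA 2.1.** Let $f$ be continuous, and suppose that $(x-y)(f(x)-f(y))\ge0$ almost everywhere for all $x,y$. If $x=y$ on a set $E$, then $f(x)=f(y)$ on $E$.

**PROOF.** Let $h$ be a constant vector and $s>0$. On $E$ we have $h\,(f(x+sh)-f(y))\ge0$. Let $s\to0$, and take for $h$ the coordinate vectors and their negatives. ∎

**DEFINITION 2.2.** A *memory* is a Markov kernel $P(t,ds)$ on $[0,T]$ for which the measure $\pi(dt,ds)=dt\,P(t,ds)$ is symmetric. We write $Pu(t)=\int u(s)P(t,ds)$. A mapping $g$ *has memory $P$*, with constant $L>0$, if

$$|g(x)-g(y)|\le L\,(|x-y|+P|x-y|)\quad\text{for all }x,y. \tag{2.2}$$

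The operator $P$ is a contraction on each $L^p$ and is self-adjoint on $L^2$. Symmetry is natural because primal constraints look backward in time and dual constraints look forward. Any measure on $[0,T]^2$ with bounded marginal densities yields a memory: add its reflection, rescale, and put the missing mass on the diagonal.

**DEFINITION 2.3.** The mapping $f$ is *admissible* for $P$ if $f(x,t)=F(t,x(t))+g(x,t)$, where

i) $F(t,\xi)$ is measurable in $t$, continuous and monotone in $\xi\in\mathbb R^n$, and bounded on bounded subsets of $[0,T]\times\mathbb R^n$;

ii) $g:L^\infty_n\to L^\infty_n$ has memory $P$ and, for some $k>0$,

$$\int(x-y)(g(x)-g(y))\ge k\int|x-y|^2\quad\text{for all }x,y. \tag{2.3}$$

By (2.2), $g$ is Lipschitz in the $L^2$ norm with constant $2L$. It therefore extends to $L^2_n$, where (2.2) and (2.3) remain true. So (2.1) makes sense for $x\in L^2_n$.

**THEOREM 2.4.** If $f$ is admissible, then (2.1) has exactly one solution in $L^2_n$.

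**PROOF.** This is the standard contraction argument. Put $\tau=k/(4L^2)$. By Karamardian's theorem, problem (1.1) for the mapping $\xi\mapsto\xi+\tau F(t,\xi)-\eta$ has a unique solution $J_t(\eta)$. Monotonicity makes $J_t$ nonexpansive, and $J_t(\tau F(t,0))=0$. If $\eta(\cdot)$ is measurable, then $J_t(\eta(t))$ has a measurable graph and hence is measurable.

The solutions of (2.1) in $L^2_n$ are the fixed points of $x\mapsto J_t(x(t)-\tau g(x,t))$. This map multiplies squared $L^2$ distances by at most $1-2\tau k+4\tau^2L^2<1$. ∎

For bounded $w\ge0$ and $u\in L^2$, define

$$R_w(u)=\iint(w(s)-w(t))^+u(t)u(s)\,d\pi=\tfrac12\iint|w(s)-w(t)|\,u(t)u(s)\,d\pi .$$

**LEMMA 2.5.** Let $f$ be admissible and $q\in L^\infty_n$. Let $x$ and $y$ be the $L^2$ solutions for $f$ and $f+q$, and put $u=|x-y|$. Then for each bounded $w\ge0$,

$$k\int wu^2\le\int wu|q|+L\,R_w(u). \tag{2.4}$$

**PROOF.** Complementarity gives $(x-y)(f(x)-f(y)-q)\le0$. Since $F$ is monotone, $(x-y)(g(x)-g(y))\le u|q|$.

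Let $E$ be measurable, and let $z$ equal $x$ on $E$ and $y$ elsewhere. On $E$ we have $|g(z)-g(x)|\le LP(u1_{E^c})$. Applying (2.3) to $z$ and $y$ gives

$$k\int_Eu^2\le\int_E(x-y)(g(z)-g(y))\le\int_Eu|q|+L\iint_{E\times E^c}u(t)u(s)\,d\pi .$$

Take $E=\{w>r\}$ and integrate over $r>0$. ∎

## 3. Existence Theorems.

On bounded nonnegative functions, the operator $U$ of (1.3) is order preserving, positively homogeneous and countably subadditive. It satisfies $v\le Uv\le v+Pv$. One may regard $U^mv(t)$ as the greatest expected terminal reward of a walker who starts at $t$, is offered $m$ successive steps by $P$, and may refuse any of them.

**DEFINITION 3.1.** Let

$$\gamma_m=\sup\Big\{\int U^mv:\ 0\le v\in L^\infty,\ \int v=1\Big\}.$$

Then $1\le\gamma_m\le2^m$ and $\gamma_{m+l}\le\gamma_m\gamma_l$. The *growth rate* of $P$ is

$$\lambda(P)=\lim_{m\to\infty}\gamma_m^{1/m}\in[1,2].$$

A *weight* is a positive function $w$ with $w$ and $1/w$ bounded. It is *$\varepsilon$-slow* if $R_w(u)\le\varepsilon\int wu^2$ for all nonnegative $u\in L^2$.

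Since $U(v+c)=Uv+c$ for constants $c\ge0$, weights suffice in the definition of $\gamma_m$. The main result of this section is Theorem 3.7. Its proof passes through the following property.

> **(W)** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every weight $v$ lies below an $\varepsilon$-slow weight $w$ with $\int w\le C_\varepsilon\int v$.

**LEMMA 3.2.** Suppose that $\lambda(P)<1+\varepsilon^2$, and put $\Gamma(\varepsilon)=\sum_{m\ge0}(1+\varepsilon^2)^{-m}\gamma_m$. For each bounded $v\ge0$ there is a bounded $w$ with

$$w\ge v,\qquad Uw\le(1+\varepsilon^2)w,\qquad \int w\le\Gamma(\varepsilon)\int v. \tag{3.1}$$

If $v$ is a weight, then $w$ is an $\varepsilon$-slow weight. In particular, $\lambda(P)=1$ implies (W).

**PROOF.** The function $w=\sum_{m\ge0}(1+\varepsilon^2)^{-m}U^mv$ is bounded and satisfies (3.1). The middle inequality says that $\int(w(s)-w(t))^+P(t,ds)\le\varepsilon^2w(t)$. By Schwarz's inequality,

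$$R_w(u)^2\le\iint(w(s)-w(t))^+u(t)^2\,d\pi\cdot\iint w(s)u(s)^2\,d\pi\le\varepsilon^2\Big(\int wu^2\Big)^2.\qquad∎$$

**LEMMA 3.3.** Let the linear operator $A$ have memory $P$ with constant $L$. Let $w$ be an $\varepsilon$-slow weight, and let $\psi$ be $w^{1/2}$ or $w^{-1/2}$. Then $\psi A\psi^{-1}-A$ has norm at most $2L\varepsilon$ on $L^2_n$.

**PROOF.** For every bounded scalar function $\psi$,

$$|\psi Ax-A(\psi x)|(t)\le L\int|\psi(t)-\psi(s)|\,|x(s)|\,P(t,ds). \tag{3.2}$$

Indeed, if $\psi$ is simple, the left side equals $|A((c-\psi)x)|$ on $\{\psi=c\}$, and (2.2) applies. The general case follows by uniform approximation.

Let

$$Hu(t)=\int\frac{|w(t)-w(s)|}{\sqrt{w(t)w(s)}}\,u(s)\,P(t,ds).$$

This operator is self-adjoint, and $|\int uHu|\le2R_w(|u|w^{-1/2})\le2\varepsilon\int u^2$. Hence $\|H\|\le2\varepsilon$. Since $|r-1|\le|r-r^{-1}|$ for $r>0$, inequality (3.2) with $x=z/\psi$ gives $|\psi A(z/\psi)-Az|\le LH|z|$. ∎

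**LEMMA 3.4.** Property (W) implies $\lambda(P)=1$.

**PROOF.** For a Borel set $Z\subset[0,T]^2$, put

$$Q_Zx(t)=x(t)+\int1_Z(t,s)(x(s)-x(t))P(t,ds).$$

This is a positive operator with $Q_Z1=1$, and it has memory $P$ with constant $1$. For $v\ge0$ we have $Q_Zv\le Uv$, with equality when $Z=\{(t,s):v(s)>v(t)\}$.

If $V$ is a product of $m$ such operators and $x$ is bounded, then $(Vx)^2\le V(x^2)\le U^m(x^2)$. Thus the $L^2$ norm of $V$ is at most $\sqrt{\gamma_m}$.

Fix $m$, and choose $\varepsilon>0$ with $(2+2\varepsilon)^m-2^m\le1$. Each $Q_Z$ has $L^2$ norm at most $2$. So Lemma 3.3 gives, for every such $V$ and every $\varepsilon$-slow weight $w$,

$$\|w^{-1/2}Vw^{1/2}\|\le\sqrt{\gamma_m}+1\le2\sqrt{\gamma_m}.$$

Now let $v$ be a weight, and take $w\ge v$ from (W). Choosing the sets $Z$ successively, we can write $U^{jm}v=V_j\cdots V_1v$, where each $V_i$ is a product of $m$ operators $Q_Z$. Therefore

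$$\int U^{jm}v\le\Big(\int w\Big)^{1/2}(2\sqrt{\gamma_m})^j\Big(\int\frac{v^2}{w}\Big)^{1/2}\le C_\varepsilon^{1/2}(2\sqrt{\gamma_m})^j\int v .$$

Take the supremum over $v$ and let $j\to\infty$. This gives $\lambda(P)^m\le2\sqrt{\gamma_m}$. Letting $m\to\infty$ gives $\lambda(P)\le\lambda(P)^{1/2}$. ∎

It remains to obtain (W) from the mere existence of bounded solutions. Let $\Phi_L$ be the set of Borel functions $\phi$ with $\phi(t,s)=-\phi(s,t)$ and $|\phi|\le L$. For scalar $x$, put

$$S_\phi x(t)=\int\phi(t,s)x(s)P(t,ds).$$

This operator is skew-adjoint and has memory $P$. Hence $I-S_\phi$ satisfies (2.3) with $k=1$, and it has an inverse of norm at most $1$ on $L^2$. The next lemma merges countably many equations of this kind into one.

**LEMMA 3.5.** Let $\phi_j\in\Phi_L$, and let $x_j$ be scalar functions for which $u=(\sum_jx_j^2)^{1/2}$ belongs to $L^2$. There is $\phi\in\Phi_L$ such that $S_\phi u=0$ on $\{u=0\}$ and

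$$u\,(u-S_\phi u)=\sum_jx_j\,(x_j-S_{\phi_j}x_j). \tag{3.3}$$

**PROOF.** Put

$$\phi(t,s)=\frac{\sum_j\phi_j(t,s)x_j(t)x_j(s)}{u(t)u(s)}$$

where the denominator is finite and positive, and $\phi=0$ elsewhere. Schwarz's inequality gives $|\phi|\le L$. Identity (3.3) follows by dominated convergence. ∎

**LEMMA 3.6.** If (W) fails, there exist $L$, $\phi\in\Phi_L$, $b\in L^\infty$ and an unbounded $u\ge0$ in $L^2$ such that

$$u-S_\phi u=b. \tag{3.4}$$

**PROOF.** Suppose that there is no such example. Fix $\varepsilon>0$ and put $L=1/\varepsilon$. We construct the weights required by (W).

*Step 1.* There is a constant $C$ such that

$$\|(I-S_\phi)^{-1}b\|_\infty\le C\|b\|_\infty\qquad(\phi\in\Phi_L,\ b\in L^\infty). \tag{3.5}$$

Otherwise there are equations $x_j-S_{\phi_j}x_j=b_j$, $j\ge1$, with $\|b_j\|_\infty\le2^{-j}$ and $\|x_j\|_\infty\ge j$. Since $\|x_j\|_2\le\|b_j\|_2$, Lemma 3.5 applies. The right side of (3.3) has modulus at most $u$, so $|u-S_\phi u|\le1$. But $u$ is unbounded, contrary to our supposition.

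*Step 2.* Fix a weight $v$, and let

$$\mathcal K=\Big\{\Big(\int vx^2,\ x(x-S_\phi x)\Big):\ x\in L^2,\ \phi\in\Phi_L\Big\}\subset\mathbb R\times L^1 .$$

By Lemma 3.5, $\mathcal K$ is a convex cone. We claim that each $(a,e)\in\mathcal K$ satisfies

$$a\le\Psi(e):=8C^2\int v+2(1+2C)\|v\|_\infty\int(|e|-1)^+ . \tag{3.6}$$

Let $(a,e)$ arise from $(x,\phi)$. Apply Lemma 3.5 to the pairs $(x,\phi)$ and $(1,0)$. We obtain $u=(x^2+1)^{1/2}\ge1$ and $\phi'\in\Phi_L$ such that $b=u-S_{\phi'}u$ satisfies $ub=e+1$.

Let $b_1$ be the truncation of $b$ to $[-2,2]$, and let $b_2=b-b_1$. Then

$$u|b_2|=(|e+1|-2u)^+\le(|e|-1)^+ .$$

Write $u=u_1+u_2$, where $u_i=(I-S_{\phi'})^{-1}b_i$. By (3.5), $|u_1|\le2C$, and so $|u_2|\le(1+2C)u$. Skew-adjointness now gives

$$\int u_2^2=\int u_2b_2\le(1+2C)\int(|e|-1)^+ .$$

Since $a\le\int vu^2\le2\int vu_1^2+2\int vu_2^2$, this proves (3.6).

*Step 3.* The function $\Psi$ is convex and continuous on $L^1$. Separate the cone $\mathcal K$ from the open convex set $\{(a,e):a>\Psi(e)\}$. That set contains $(a,0)$ for large $a$, so the coefficient of $a$ in the separating functional may be taken to be $1$. We obtain $w\in L^\infty$ such that

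$$a\le\int we\quad\text{on }\mathcal K,\qquad\qquad\int we\le\Psi(e)\quad\text{on }L^1 .$$

Taking $e=1$ in the second inequality gives $\int w\le8C^2\int v$. The first says that

$$\int vx^2+\tfrac12\iint(w(t)-w(s))\phi(t,s)x(t)x(s)\,d\pi\le\int wx^2$$

for all $x\in L^2$ and $\phi\in\Phi_L$. The choice $\phi=0$ gives $w\ge v$, so $w$ is a weight. The choice $\phi=L\operatorname{sgn}(w(t)-w(s))$ gives $LR_w(x)\le\int wx^2$, so $w$ is $\varepsilon$-slow. Thus (W) holds. ∎

**THEOREM 3.7.** For any memory $P$ the following statements are equivalent:

i) $\lambda(P)=1$;

ii) for every $n$ and every $f$ admissible for $P$, problem (2.1) has a solution in $L^\infty_n$;

iii) problem (2.1) has a bounded solution whenever $n=1$ and $f(x)=x-S_\phi x-b$, with $\phi$ bounded and antisymmetric and $b$ bounded;

iv) for every $n$, each linear operator with memory $P$ that is invertible on $L^2_n$ is invertible on $L^\infty_n$.

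When they hold, the solution in ii) is unique. Moreover, the solutions $x,y$ for $f$ and $f+q$ satisfy

$$\|x-y\|_\infty\le\frac2k\,\Gamma\Big(\frac k{2L}\Big)^{1/2}\|q\|_\infty . \tag{3.7}$$

**PROOF.** Assume i). Let $x,y$ be the $L^2$ solutions for $f$ and $f+q$, and put $u=|x-y|$ and $\varepsilon=k/(2L)$. Given a weight $v$, take $w$ from Lemma 3.2. Then (2.4) gives $\frac k2\int wu^2\le\int wu|q|$. Hence

$$\int vu^2\le\int wu^2\le\frac4{k^2}\int w|q|^2\le\frac4{k^2}\Gamma(\varepsilon)\|q\|_\infty^2\int v .$$

Since $v$ is arbitrary, (3.7) follows. For $q=-f(0)$ the solution $y$ is zero, so $x$ is bounded. This proves ii), and uniqueness comes from Theorem 2.4. Statement iii) is a special case of ii).

Still assuming i), let $A$ be as in iv), with constant $L$, and let $M$ be the $L^2$ norm of $A^{-1}$. Take $w$ from Lemma 3.2 with $\varepsilon=1/(4LM)$. Lemma 3.3 gives $\|w^{1/2}x\|_2\le2M\|w^{1/2}Ax\|_2$ for $x\in L^2_n$. As above, it follows that $\|x\|_\infty\le2M\,\Gamma(\varepsilon)^{1/2}\|Ax\|_\infty$. This proves iv).

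Finally, suppose that $\lambda(P)>1$. By Lemmas 3.4 and 3.6, some equation (3.4) has an unbounded solution $u\ge0$. Thus iv) fails for $I-S_\phi$. Also, $u$ is the unique $L^2$ solution of (2.1) for $f(x)=x-S_\phi x-b$. Hence iii) and ii) fail. ∎

**REMARK 3.8.** When $\lambda(P)>1$, particular problems may still have bounded solutions. The proof shows that this is so whenever $k^2>4L^2(\lambda(P)-1)$.

## 4. Lagged $f$.

We first check that, for finitely many lags, the criterion reduces to the familiar kind of growth condition.

Let $\alpha_1,\dots,\alpha_r$ be bi-Lipschitz maps between subintervals of $[0,T]$. Apply the construction following Definition 2.2 to the sum of the images of Lebesgue measure under $t\mapsto(t,\alpha_i(t))$. The resulting $P(t,\cdot)$ gives mass at least some fixed $c>0$ to each point $\alpha_i^{\pm1}(t)$ that is defined, and its remaining mass to $t$. Let $E_m$ be the set reached from $E$ by at most $m$ applications of the maps $\alpha_i^{\pm1}$, and let $\beta_m=\sup_{|E|>0}|E_m|/|E|$.

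**THEOREM 4.1.** For this memory, $\lambda(P)=1$ if and only if $\beta_m^{1/m}\to1$.

**PROOF.** We have $\{U^mv>s\}\subset\{v>s\}_m$. Integration over $s$ gives $\gamma_m\le\beta_m$.

Conversely, let $\lambda(P)=1$, and take $w$ from (3.1) with $v=1_E$. Then $w(\alpha_i^{\pm1}(t))\le(1+\varepsilon^2/c)w(t)$, so $w\ge(1+\varepsilon^2/c)^{-m}$ on $E_m$. Hence $\beta_m\le\Gamma(\varepsilon)(1+\varepsilon^2/c)^m$ for every $\varepsilon>0$. ∎

For the single delay $\alpha(t)=t/2$, the set $E=[0,2^{-m}T]$ shows that $\beta_m\ge2^m$. So this delay, together with its adjoint, already gives strongly monotone linear problems with no bounded solution.

For the rest of this section, take $T=1$ and read time modulo $1$. Let $\mu$ be a symmetric probability measure on the circle, and put

$$P_\mu x(t)=\int x(t-y)\,\mu(dy).$$

A lag term cut off at the ends of the interval is dominated by its periodic version, so the existence results below apply to it as well. Powers of measures are convolution powers, with $\sigma^0=\delta_0$, and $\|\cdot\|$ denotes total variation.

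**DEFINITION 4.2.** A nonzero positive measure $\sigma$ is *traceable* if, for $\sigma$-almost every $y$,

$$\delta_y*\sigma^m\perp\sigma^l\qquad\text{for all }m,l\ge0 .$$

Informally, one can tell from a sum of lags whether a given lag was among its terms.

For a finite positive measure $\omega$, define

$$U\omega=\int\omega\vee(\delta_y*\omega)\,\mu(dy),\qquad D\omega=U\omega-\omega=\int(\delta_y*\omega-\omega)^+\,\mu(dy).$$

On densities this agrees with (1.3). For continuous $\psi\ge0$, the number $(\omega\vee\omega')(\psi)$ is the supremum of $\omega(\psi_1)+\omega'(\psi-\psi_1)$ over continuous $\psi_1$ with $0\le\psi_1\le\psi$. Thus the integrands are measurable in $y$, and by Fatou's lemma $(U\omega)(\psi)$ is lower semicontinuous along weakly convergent sequences. The operator $U$ is order preserving, $D$ is subadditive, and

$$D\omega\le\mu*\omega,\qquad D(\rho*\omega)\le\rho*D\omega\quad(\rho\ge0). \tag{4.1}$$

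Put $\nu=\sum_{m\ge0}2^{-m}\mu^m$. The real measures absolutely continuous with respect to $\nu$ form a Banach algebra $\mathcal M$, with unit $\delta_0$ and positive cone $\mathcal M_+$. A *positive character* is a positive multiplicative linear functional $\chi$ on $\mathcal M$ of norm $1$. It is integration against a Borel function, also written $\chi$, with $0\le\chi\le1$, $\chi(0)=1$ and

$$\chi(x+y)=\chi(x)\chi(y)\qquad(\nu\times\nu)\text{-almost everywhere.} \tag{4.2}$$

The next two lemmas prepare for Theorem 4.5. The first is a form of Taylor's covering argument, which we prove for completeness.

**LEMMA 4.3.** Let $\mathcal C\subset\mathcal M$. Suppose that each positive character is strictly positive at some element of $\mathcal C$. Then there are finitely many $a_j\in\mathcal C$ and $\rho_j\in\mathcal M_+$ with $\sum\rho_j*a_j\ge\delta_0$.

**PROOF.** Let $N$ be the convex cone of measures $\sum\rho_j*a_j-\tau$, with $a_j\in\mathcal C$ and $\rho_j,\tau\in\mathcal M_+$. Suppose that $\delta_0\notin N$.

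Let $\kappa$ range over the elements of $\mathcal M_+$ of norm less than $1$. Each inverse $(\delta_0-\kappa)^{-1}=\sum_{m\ge0}\kappa^m$ is at least $\delta_0$. Let $N'$ consist of those $a$ for which $r*a\in N$ for some finite product $r$ of such inverses.

Then $N'$ is a convex cone containing $N$. It is stable under convolution with elements of $\mathcal M_+$ and with each $\delta_0-\kappa$. It does not contain $\delta_0$, since $r\in N$ and $r\ge\delta_0$ would give $\delta_0\in N$. It contains $-\mathcal M_+$ and each $\kappa-\delta_0$, and hence the open unit ball about $-\delta_0$.

By separation, some nonzero continuous linear functional is nonpositive on $N'$. Every such functional $\chi$ is positive and satisfies $\|\chi\|=\chi(\delta_0)$. Those with $\chi(\delta_0)=1$ therefore form a nonempty, convex, weak* compact set. Let $\chi$ be an extreme point. In the decomposition

$$\chi(a)=\chi(\kappa*a)+\chi((\delta_0-\kappa)*a),$$

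both terms are nonpositive on $N'$. Extremality gives $\chi(\kappa*a)=\chi(\kappa)\chi(a)$. So $\chi$ is a positive character that is nonpositive on $\mathcal C$, a contradiction. ∎

**LEMMA 4.4.** Suppose that no restriction of $\mu$ to a Borel set is traceable. For each positive character $\chi$ and each $\varepsilon>0$, there is $\omega\in\mathcal M_+$ with $\chi(D\omega)<\varepsilon\chi(\omega)$.

**PROOF.** Let $B=\{\chi>0\}$ and $\sigma=\mu|_B$. If $\sigma=0$, take $\omega=\delta_0$ and use (4.1).

Otherwise let $\theta$ be the probability measure proportional to $\sum_{m\ge0}2^{-m}\sigma^m$. The set of $y\in B$ with $\delta_y*\theta\perp\theta$ is Borel. It is $\mu$-null, since otherwise the restriction of $\mu$ to it would be traceable. Thus, for $\sigma$-almost every $y$, the measure $\tau=\theta\wedge(\delta_{-y}*\theta)$ satisfies

$$\tau\ne0,\qquad\tau\le\theta,\qquad\delta_y*\tau\le\theta. \tag{4.3}$$

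We draw two conclusions from (4.3).

First, $\chi=1$ almost everywhere with respect to $\sigma$. Indeed, (4.2) shows that $\chi>0$ almost everywhere with respect to $\theta$. Since $\nu$ is symmetric, for $\nu$-almost every $y$ both identities $\chi(x\pm y)=\chi(x)\chi(\pm y)$ hold for $\nu$-almost every $x$. Both $\tau$ and $\delta_y*\tau$ are absolutely continuous with respect to $\nu$. So for $\tau$-almost every $x$,

$$0<\chi(x)=\chi(x+y)\chi(-y)=\chi(x)\chi(y)\chi(-y).$$

Hence $\chi(y)=1$. It follows that $\chi(\theta^m)=1$ for all $m$.

Second, $\|\delta_y*\theta^m-\theta^m\|\to0$ for $\sigma$-almost every $y$. This is the usual zero-two argument (compare Ornstein and Sucheston 1970). Put $\beta=\frac12(\delta_0+\delta_y)$ and $p=\|\tau\|>0$. By (4.3), $\theta=\beta*\tau+\tau'$ with $\tau'\ge0$. Therefore

$$\|(\delta_y-\delta_0)*\theta^m\|\le\sum_{j=0}^m\binom mj p^j(1-p)^{m-j}\,\|(\delta_y-\delta_0)*\beta^j\| .$$

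The last norm is at most $2^{1-j}\binom j{\lfloor j/2\rfloor}$, which tends to zero as $j\to\infty$. This proves the assertion.

Since $\chi(\mu-\sigma)=0$, we conclude that

$$\chi(D\theta^m)\le\int\|\delta_y*\theta^m-\theta^m\|\,\sigma(dy)+\chi((\mu-\sigma)*\theta^m)\longrightarrow0 .$$

Take $\omega=\theta^m$ with $m$ large. ∎

**THEOREM 4.5.** Let $\mu$ be a symmetric probability measure on the circle. Then $\lambda(P_\mu)=1$ if and only if no restriction of $\mu$ to a Borel set is traceable. If $\sigma$ is a traceable restriction, then $\lambda(P_\mu)\ge1+\|\sigma\|$.

**PROOF.** (Sufficiency) Fix $0<\varepsilon<1$. By Lemma 4.4 we may apply Lemma 4.3 to $\mathcal C=\{\varepsilon\omega-D\omega:\omega\in\mathcal M_+\}$. We obtain $\rho_j,\omega_j\in\mathcal M_+$ with

$$\sum_j\rho_j*(\varepsilon\omega_j-D\omega_j)\ge\delta_0 .$$

Put $\omega=\sum\rho_j*\omega_j$. By (4.1), $\varepsilon\omega-D\omega\ge\delta_0$. In particular, $\omega\ge\delta_0$ and $D\omega\le\varepsilon\omega$.

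For bounded $v\ge0$, the function $w=v*\omega$ therefore satisfies $w\ge v$ and $Uw\le(1+\varepsilon)w$. Hence $\gamma_m\le(1+\varepsilon)^m\|\omega\|$. Since $\varepsilon$ is arbitrary, $\lambda(P_\mu)=1$.

(Necessity) Let $\sigma$ be a traceable restriction, and let $1+\varepsilon^2>\lambda(P_\mu)$. Apply Lemma 3.2 to a sequence of bounded probability densities converging weakly to $\delta_0$. A subsequence of the resulting functions $w$ converges weakly to a finite measure $\omega\ge\delta_0$. By lower semicontinuity, $U\omega\le(1+\varepsilon^2)\omega$. Consequently

$$\|U^m\delta_0\|\le(1+\varepsilon^2)^m\|\omega\| .$$

On the other hand, $\rho=(\delta_0+\sigma)^m$ is singular with respect to $\delta_y*\rho$ for $\sigma$-almost every $y$. Thus $U\rho\ge\rho+\sigma*\rho$. By induction $U^m\delta_0\ge(\delta_0+\sigma)^m$, and so $1+\|\sigma\|\le1+\varepsilon^2$. Let $1+\varepsilon^2$ decrease to $\lambda(P_\mu)$. ∎

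**COROLLARY 4.6.** Suppose that $\mu$ is the sum of a discrete positive measure and a positive measure having an absolutely continuous power. Then every problem admissible for $P_\mu$ has a unique bounded solution.

**PROOF.** Let $\sigma$ be a nonzero restriction of $\mu$. If it has an atom at $y$, then $\delta_y\not\perp\sigma$. Otherwise some $\sigma^m$ is absolutely continuous, so $y\mapsto\delta_y*\sigma^m$ is continuous in norm. Averaging against $\sigma$ over shrinking neighborhoods shows that $\delta_y*\sigma^m\ll\sigma^{m+1}$ for every $y$ in the support of $\sigma$. In neither case is $\sigma$ traceable. ∎

This covers bounded and weakly singular integral kernels, combined with any summable family of constant delays. The next two examples show that both outcomes occur among measures with no atoms and only singular powers.

**EXAMPLE 4.7.** *For the Cantor distribution $\mu$, we have $\lambda(P_\mu)=2$.*

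This measure is symmetric modulo $1$. The number $c=\int e^{2\pi ix}\mu(dx)$ satisfies $|c|=\prod_{j\ge1}|\cos(2\pi3^{-j})|\in(0,1)$. Where the limit exists, put

$$M(x)=\lim_{N\to\infty}\frac1N\sum_{j<N}e^{2\pi i3^jx}.$$

The ergodic theorem for a product of Bernoulli shifts gives $M=c^m$ almost everywhere with respect to $\mu^m$. Hence, for $\mu$-almost every $y$, the pair $(M(z),M(z-y))$ equals $(c^l,c^{l+1})$ for $\mu^l$-almost every $z$. It equals $(c^{m+1},c^m)$ for $(\delta_y*\mu^m)$-almost every $z$. These pairs never coincide, so $\mu$ is traceable.

**EXAMPLE 4.8.** *There is a symmetric $\mu$ without atoms, all of whose powers are singular, for which $\lambda(P_\mu)=1$.*

The construction averages along a continuous chain of scales, in the spirit of the singular-symmetric measures of Izuchi (1979). Put $N_0=1$ and $N_j=4^jN_{j-1}$. Let $r$ be uniform on $[0,1]$. Given $r$, let $\xi_1,\xi_2,\dots$ be independent, with $\xi_j$ uniform on the integers in $[-2^{rj},2^{rj}]$. Let $\mu$ be the law of

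$$Y=\sum_{j\ge1}\xi_j/N_j\pmod 1 .$$

For $j\ge2$, condition on $r$ and on all digits except $\xi_j$. Each point then has probability at most $2^{-rj}$, so $\mu$ has no atoms. For $m\ge1$, the support of $\mu^m$ is covered by $\prod_{j\le J}(3m2^j)$ intervals of length $2m/N_J$. Their total length tends to zero as $J\to\infty$, so $\mu^m$ is singular.

Let $\sigma=\mu|_B\ne0$. Choose $a<b$ so that the events

$$G_-=\{Y\in B,\ r\le a\},\qquad G_+=\{Y\in B,\ r\ge b\}$$

both have positive probability. Define $\alpha(E)=\Pr(G_+\cap\{Y\in E\})$, so that $0\ne\alpha\le\sigma$. Let $Z_J$ consist of the sums $\sum_{j>J}\zeta_j/N_j$ with integers $|\zeta_j|\le2^{aj+1}$. We claim that

$$\sup_{z\in Z_J}\|\delta_z*\alpha-\alpha\|\longrightarrow0\qquad(J\to\infty). \tag{4.4}$$

To see this, replace the indicator of $G_+$ by its conditional expectation given $r,\xi_1,\dots,\xi_J$. By martingale convergence this changes $\alpha$ by a measure whose norm tends to zero. Given $r\ge b$, shifting the later digits by the $\zeta_j$ changes their joint law by at most $4\sum_{j>J}2^{-(b-a)j}$ in norm. This proves (4.4).

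Fix $J$ so that the supremum in (4.4) is less than $\|\alpha\|$. Let $\beta\ll\sigma$ be the law of $Y$ conditional on $G_-$ and on a string of first $J$ digits having positive probability within $G_-$. Then $\beta$ is carried by a set whose differences lie in $Z_J$. So for $\beta$-almost every $y$,

$$\|\delta_y*\alpha-\beta*\alpha\|<\|\alpha\| .$$

Hence $\delta_y*\sigma\not\perp\sigma^2$ on a set of positive $\sigma$-measure. No restriction of $\mu$ is traceable, and Theorem 4.5 applies.

## 5. Applications: Nonlinear Programming.

We return to an arbitrary memory $P$. Let $A:L^2_m\to L^2_p$ be linear with memory $P$. Its adjoint also has memory $P$, because

$$\Big|\int z\,A^*y\Big|\le L\int|z|\,(|y|+P|y|)\quad\text{for all }z .$$

A typical operator is

$$Az(t)=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds-\sum_iK_i(t)z(\alpha_i(t)),$$

with bounded measurable matrices. No sign or rank condition is imposed on them.

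Let $a\in L^\infty_p$ and $k>0$. Let $c(t,\xi)$ be measurable in $t$ and continuously differentiable in $\xi\in\mathbb R^m$. Assume that $c$ and $\nabla c$ are bounded on bounded sets, and that $c(t,\xi)+\frac k2|\xi|^2$ is concave in $\xi$. In the following programs all variables are bounded and measurable. The variable $r$ allows resources to be bought at a quadratic cost.

**Primal Problem.** Maximize

$$\ell(z,r)=\int\Big[c(t,z)-\frac k2|r|^2\Big]$$

subject to $z\ge0$ and $Az\le a+kr$.

**Dual Problem.** Minimize

$$\mathcal L(\zeta,y)=\int\Big[c(t,\zeta)-\zeta\,\nabla c(t,\zeta)+ay+\frac k2|y|^2\Big]$$

subject to $y\ge0$ and $A^*y\ge\nabla c(t,\zeta)$.

The Kuhn-Tucker conditions are (2.1) with $x=(z,y)$ and

$$f(x)=\big(A^*y-\nabla c(t,z),\ a+ky-Az\big). \tag{5.1}$$

**LEMMA 5.1.** Feasible solutions satisfy $\ell(z,r)\le\mathcal L(\zeta,y)$. Equality holds if and only if $\zeta=z$, $r=y$, and $(z,y)$ solves (2.1) for the mapping (5.1).

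**PROOF.** We have

$$\begin{aligned}\mathcal L-\ell={}&\int\big[c(t,\zeta)+(z-\zeta)\nabla c(t,\zeta)-c(t,z)\big]+\frac k2\int|y-r|^2\\&+\int z\,(A^*y-\nabla c(t,\zeta))+\int y\,(a+kr-Az).\end{aligned}$$

All four terms are nonnegative, and the first is at least $\frac k2\int|z-\zeta|^2$. ∎

**THEOREM 5.2.** If $\lambda(P)=1$, then for all $A,a,c,k$ as above, both programs have unique bounded optimal solutions and their values are equal. If $\lambda(P)>1$, there is such a pair of programs, with $m=p=1$ and $c$ quadratic, for which the primal has no bounded optimal solution.

**PROOF.** The mapping (5.1) is admissible, with

$$F=(-\nabla c(t,z)-kz,\ 0),\qquad g=(kz+A^*y,\ a+ky-Az).$$

If $\lambda(P)=1$, Theorem 3.7 gives a bounded solution of (2.1). Lemma 5.1 then gives optimality, equality of values and uniqueness.

If $\lambda(P)>1$, take $\phi$, $b$ and the unbounded $u\ge0$ of (3.4). Put

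$$k=1,\qquad A=S_\phi,\qquad a=-b,\qquad c(t,z)=b(t)z-\tfrac12z^2 .$$

Then (5.1) vanishes at $(u,u)$. For these quadratic data, Lemma 5.1 also holds for variables in $L^2$. Hence $(u,u)$ is the only optimal solution of the primal in $L^2$.

For given $z$, the best choice of $r$ is $(Az-a)^+$. This is bounded when $z$ is bounded, and it depends continuously on $z$ in $L^2$. The supremum over bounded feasible solutions therefore equals the maximum in $L^2$, and it is not attained. ∎

Strong concavity and the quadratic cost of resources are used in this theorem to obtain (2.3). It makes no claim about unpenalized linear programs.
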